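\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\JB}{\mathrm{JB}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{The label complexity of debiasing a leaderboard:\\ A weak judge can square the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Model judges are cheap, but removing their bias takes ground truth labels. Dorner, Nastl and Hardt showed that a judge weaker than the evaluated model is worth at most a doubling of these labels. Their theorem concerns a single model, uniformly sampled labels, and an evaluator who knows nothing about where the judge errs. We remove all three restrictions and determine the label complexity of debiasing up to logarithmic factors. For every kind of prior knowledge about the judge's mistakes, unbiased evaluation of $T$ models with standard error $\eps$ takes $\widetilde\Theta(\Psi+T/\eps)$ labels. Here $\Psi$ is the number of labels needed to locate the judge's mistakes on $m$ prompts, up to $(\eps m)^2$ errors per model, for the worst $m$. The lower bound converts any adaptive procedure that estimates the $T$ averages into one that recovers the individual scores. The characterization also shows that the factor-two limit does not extend to leaderboards. If the mistakes of a weak judge are systematic, in a way the evaluator need not know, the amortized cost falls from order $1/\eps^2$ to $\widetilde O(1/\eps)$ labels per model. Up to logarithms, no judge can do better.
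\end{abstract}

\section{Introduction}

An LLM judge can score every response of every model at little cost. Its scores are biased, and the bias differs from model to model. Debiasing methods such as prediction-powered inference (PPI) correct the scores with a smaller number of expert labels \citep{chaganty,ppi}. Whether evaluation can scale thus depends on how many labels the correction needs.

\citet{dorner} gave an answer for the evaluation frontier, where the evaluated model is more accurate than its judge. There, no unbiased estimator based on uniformly sampled pairs of true and proxy scores saves more than half of the labels. They also point out that, without further assumptions, the bias has to be estimated again for each model. A leaderboard of $T$ models with standard error $\eps$ then costs order $T/\eps^2$ labels, with or without the judge.

The maintainer of a leaderboard has more options. She can choose each label after seeing the earlier ones. She can use features of the prompts. She can learn from the judge's mistakes on one model where it will fail on the next. These options can be combined in many ways, and a lower bound for one family of estimators says little about the others.

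We determine what can be achieved by all such methods together. The answer is governed by a problem that looks much harder than debiasing: finding out which individual verdicts of the judge are wrong. Although a leaderboard reports only one average per model, computing these averages is essentially no cheaper than repairing the judge on a benchmark of suitable size. The value of a judge therefore depends on how learnable its mistakes are. A judge that is wrong on a third of all responses can save an unbounded factor.

\subsection{Our contributions}

We consider binary scores, any number of models, and methods that buy labels adaptively. Prior knowledge is an arbitrary family of possible mistake patterns. Estimates have to be unbiased and accurate even if this knowledge is false. Only the cost may depend on it.

\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) characterizes the label complexity for every family, up to logarithmic factors. It is $\Psi(\eps)+T/\eps$, where $\Psi(\eps)$ is the cost of locating the judge's mistakes. A multilevel form of PPI, applied to the repaired judge, is always near-optimal.
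\item The main step is a reduction (Theorem~\ref{thm:reduction}). Any procedure that estimates the judge biases on $m$ prompts to accuracy $\eps$ yields one that locates the mistakes up to $16(\eps m)^2$ errors per model, with a logarithmic factor more labels. The procedure may be biased and adaptive, and the family need not have any convexity or noise.
\item A polynomial-time method evaluates models as they are released with $\widetilde O(T/\eps+T^{1-1/d}/\eps^2)$ labels, where $d$ is the unknown VC dimension of the judge's mistakes (Theorem~\ref{thm:vc}). So $n$ labels per model can do the work of nearly $n^2$, and never of more than order $n^2$ (Proposition~\ref{prop:floor}).
\item If $k$ latent traits explain the judge's mistakes on all but a fraction $\eta$ of the responses, the label complexity is $\widetilde\Theta\big(T\sqrt k/\eps+(k+\eta T)/\eps^2\big)$, capped at $T/\eps^2$ (Theorem~\ref{thm:latent}).
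\end{itemize}

\section{Formal setup and motivation}\label{sec:setup}

There are $T$ models and an infinite set $\cX$ of prompts. A \emph{benchmark} is a finite set $P\subset\cX$ of any size $N$. Model $t$ has a true score $s_{ti}\in\{0,1\}$ on prompt $i\in P$, and the judge gives a verdict $\tilde s_{ti}\in\{0,1\}$. Verdicts are free, and each true score costs one label. We want to estimate $b_t=\avg_P(s_t)$ for all $t$, where $\avg_P$ denotes the average over $P$. If $P$ is an IID sample, an unbiased estimate of $b_t$ is also unbiased for the population score, with additional variance at most $1/(4N)$.

Define the \emph{mistake table} $e$ and the signs $\sigma$ by
\[
e_{ti}=\mathbb I(s_{ti}\ne\tilde s_{ti}),\qquad \sigma_{ti}=2\tilde s_{ti}-1.
\]
Buying a label amounts to reading an entry of $e$. The agreement rate and the judge bias of \citet{dorner} are
\[
\AG_t=1-\avg_P(e_t),\qquad \JB_t=\avg_P(\tilde s_t)-b_t=\avg_P(\sigma_te_t).
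\]
Estimating $b_t$ is equivalent to estimating $\JB_t$. Model $t$ is at the frontier if $1/2\le\AG_t\le b_t$.

A procedure sees $P$ and $\tilde s$, buys labels one at a time by any randomized adaptive rule, and outputs $T$ estimates. We call it an \emph{$\eps$-debiasing method} if each estimate is unbiased and has variance at most $\eps^2$, for all tables $\tilde s$ and $e$. Throughout, $0<\eps\le1/20$. Unspecified constants are universal, and a tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(T/\eps)$.

\subsection{Knowledge about the judge}

A \emph{mistake family} is a nonempty set $\cE$ of functions $[T]\times\cX\to\{0,1\}$. We write $\cE_P$ for the set of their restrictions to $P$. Some examples:
\begin{itemize}
\item \textbf{No knowledge:} $\cE$ contains all functions.
\item \textbf{Binary classification:} The judge supplies one answer per prompt, so all rows of $e$ are equal.
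\item \textbf{Known features:} Each row lies in a hypothesis class over features such as topic or length.
\item \textbf{Latent traits:} $e_{ti}=\mathbb I(\langle u_t,v_i\rangle>0)$ for unknown vectors $u_t,v_i\in\mathbb R^k$.
\end{itemize}
The \emph{label complexity} of $\cE$ is
\[
n(\cE,\eps)=\sup_P\ \inf_{\eps\text{-debiasing methods}}\ \max_{\tilde s,\ e\in\cE_P}\ \E[\text{number of labels}].
\]
The family thus restricts where the judge errs, while the true scores are arbitrary. Section~\ref{sec:fixed} treats fixed verdicts and knowledge about the true scores.

\subsection{The cost of repairing the judge}

A \emph{repair procedure} for a benchmark $P$ reads entries of $e$ adaptively and outputs a binary table $f$. It \emph{leaves $z$ errors} if $\E\|f_t-e_t\|_1\le z$ for every $e\in\cE_P$ and every $t$. Its cost is the largest expected number of labels over $e\in\cE_P$. Nothing is required for tables outside $\cE_P$. Let $R(m,z)$ be the least cost of leaving $z$ errors, in the worst case over benchmarks of size $m$. Our central quantity is
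\[
\Psi(\eps)=\max_{m\ge1}R\big(m,(\eps m)^2\big).
\]
Only sizes $m<1/\eps^2$ contribute, since any guess leaves $m$ errors. Small benchmarks have to be repaired almost perfectly, and large ones only roughly.

\section{Debiasing is as hard as repairing}\label{sec:main}

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that for every $T$, every mistake family $\cE$ and every $\eps\le1/20$,
\[
c\left(\frac{\Psi(\eps)}{\log(T/\eps)}+\frac T\eps\right)\ \le\ n(\cE,\eps)\ \le\ C\left(\Psi(\eps)\log^4\frac1\eps+\frac T\eps\log\frac1\eps\right).
\]
\end{theorem}

The first term pays for learning the judge's mistakes, and the second for checking what was learned. We present the three ingredients in this section and combine them in Appendix~\ref{app:main}.

\subsection{Every estimator yields a repair procedure}

The reduction applies to a single benchmark and any set of tables. It assumes neither unbiasedness nor accuracy outside that set.

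\begin{theorem}\label{thm:reduction}
Let $\cT\subseteq\{0,1\}^{T\times m}$ be nonempty. Suppose that for every $e\in\cT$ and uniformly random $\sigma$, a procedure buys at most $n$ labels in expectation and satisfies $\E(\widehat\JB_t-\JB_t)^2\le\eps^2$ for all $t$. Then there is a repair procedure that for every $e\in\cT$ buys at most
\[
n+24(n+1)\ln(Tm+1)
\]
labels in expectation and satisfies $\E\|f_t-e_t\|_1\le16(\eps m)^2$ for all $t$.
\end{theorem}

For example, suppose that a method saves a factor $\tau$, so that it needs $1/(\tau\eps^2)$ labels per model. Consider a benchmark with about $1/(\sqrt\tau\eps^2)$ prompts. Labeling a fraction $\widetilde O(1/\sqrt\tau)$ of the responses then suffices to raise the judge's expected agreement rate to $1-O(1/\sqrt\tau)$.

One could recover $e_t$ from order $m$ approximate signed sums \citep{dinur,dmt}. However, the estimator may buy different labels for each choice of signs, so this would multiply the cost by $m$. We run the estimator only once. Its labels are tailored to the signs it was given, but $n$ label positions carry only about $n\log(Tm)$ bits of information. The same labels therefore serve a large set of signs. The next lemma shows that this leaves little uncertainty outside a few directions, and that a few more labels remove the uncertainty in these directions.

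\begin{lemma}\label{lem:core}
Let $Y\in\{0,1\}^m$ be random with covariance matrix $\Sigma$. Let $\sigma\in\{\pm1\}^m$ be random with entropy $m\ln2-K$ nats, and set $v=\E[\sigma^\top\Sigma\sigma]$. Then there are a set $S\subseteq[m]$ with $|S|\le24K$ and a map $\phi:\{0,1\}^S\to\{0,1\}^m$ such that
\[
\E\|\phi(Y_S)-Y\|_1\le16v.
\]
\end{lemma}

We prove Lemma~\ref{lem:core} and Theorem~\ref{thm:reduction} in Appendices~\ref{app:core} and~\ref{app:reduction}.

\subsection{Multilevel PPI turns repairs into estimates}\label{sec:multi}

For the converse, we repair the judge on a chain of random pools and apply PPI between consecutive pools. This is the telescoping construction of multilevel Monte Carlo \citep{heinrich,giles}. Set
\[
L=\lceil\log_2(4/\eps^2)\rceil,\qquad m_0=\min\{N,2^L\},\qquad m_{j+1}=\lceil m_j/2\rceil,\qquad \alpha(m)=\frac{\eps^2m}{4L}.
\]
Let $P_0$ be a uniformly random subset of $P$ of size $m_0$, and let $P_{j+1}$ be a uniformly random subset of $P_j$ of size $m_{j+1}$. The pool $P_L$ consists of one prompt, on which we label all models. Each level $j<L$ produces a binary guess $f^j$ of $e$ on $P_j$. It uses only $P_j$, its own randomness and the labels it buys itself. The estimate is
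\begin{equation}\label{eq:est}
\widehat\JB_t=\avg_{P_L}(\sigma_te_t)+\sum_{j<L}\Big(\avg_{P_j}(\sigma_tf^j_t)-\avg_{P_{j+1}}(\sigma_tf^j_t)\Big).
\end{equation}

\begin{proposition}\label{prop:multi}
The estimate \eqref{eq:est} is unbiased. If the expected fraction of wrong entries in $f^j_t$ is at most $\alpha(m_j)$ for every $j<L$, then its variance is at most $\eps^2$. This holds for all fixed weights $\sigma_{ti}\in[-1,1]$.
\end{proposition}

\begin{proof}
The error telescopes:
\[
\widehat\JB_t-\JB_t=(\avg_{P_0}-\avg_P)(\sigma_te_t)+\sum_{j<L}(\avg_{P_{j+1}}-\avg_{P_j})\big(\sigma_t(e_t-f^j_t)\big).
\]
When we reveal $P_0,f^0,P_1,f^1,\dots$ in this order, the terms are martingale differences. The variance of a sample mean without replacement is at most the population's second moment divided by the sample size. The first term thus either vanishes or has variance at most $2^{-L}\le\eps^2/4$. Term $j$ has variance at most $\alpha(m_j)/m_{j+1}\le\eps^2/(2L)$.
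\end{proof}

The tolerance $\alpha(m)$ allows about $(\eps m)^2$ errors on a pool of size $m$, which matches Theorem~\ref{thm:reduction}. To meet it on tables outside $\cE$ as well, each level spot-checks its guess and labels the entire row if the check fails.

\subsection{No judge does better than squaring the data}

Spot checks cannot be avoided, even if the judge happens to be perfect.

\begin{proposition}\label{prop:floor}
Let $N\ge1/\eps$. For all tables $\tilde s$ and $e$, every $\eps$-debiasing method buys at least $1/(20\eps)$ labels of each model in expectation.
\end{proposition}

\begin{proof}
At least $N/2$ true scores of model $t$ are equal. Among them we find $\lfloor1/(10\eps)\rfloor$ disjoint blocks of size $\lceil4\eps N\rceil\le5\eps N$. Flipping the true scores in one block moves $b_t$ by at least $4\eps$. Run the method on the original and the flipped table with the same randomness. If it buys no label in the block, the two outputs coincide and their squared errors sum to at least $8\eps^2$. The expected sum is at most $2\eps^2$, so the method buys a label in the block with probability at least $3/4$. Finally, $\frac34\lfloor1/(10\eps)\rfloor\ge1/(20\eps)$.
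\end{proof}

\section{Weak judges can square the data}\label{sec:weak}

The agreement rate does not appear in Theorem~\ref{thm:main}. We now show that inaccurate judges can attain the floor of Proposition~\ref{prop:floor}, up to logarithms. The methods in this section are \emph{sequential}: they buy the labels of model $t$ and report its estimate before model $t+1$ is released, and they never return to an earlier model.

\subsection{One missing pattern is enough}

Each row of $e$ describes the set of prompts on which the judge misjudges one model. The VC dimension of $e$ is that of these $T$ sets.

\begin{theorem}\label{thm:vc}
There is a sequential, polynomial-time $\eps$-debiasing method with the following property. For every $d\ge1$ and every mistake table of VC dimension at most $d$, its expected number of labels is
\[
O\left(\frac T\eps\log\frac T\eps+\frac{T^{1-1/d}}{\eps^2}\log^2\frac1\eps\right).
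\]
The method is given neither $d$ nor any features of the prompts.
\end{theorem}

Each level of the method stores some fully labeled rows. It compares a new model with them on a few random prompts and uses a close match as its guess. If there is no match, it labels the new row and stores it. Appendix~\ref{app:vc} contains the analysis and the proof of the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
If $\cE$ contains all functions, then $n(\cE,\eps)=\Theta(T/\eps^2)$. Now fix any binary matrix $Z$, and let $\cE$ consist of the functions that do not contain $Z$ as a submatrix, in any order of rows and columns. Then for all sufficiently large $T$,
\[
\frac1{20\eps}\le\frac{n(\cE,\eps)}T\le\frac{C_Z\log^2(1/\eps)}\eps,
\]
where $C_Z$ depends only on $Z$.
\end{corollary}

\subsection{Only unsystematic mistakes are paid in full}

A real judge will not follow any pattern exactly. Let $\cG_k$ be the set of tables of the form $\mathbb I(\langle u_t,v_i\rangle>0)$ with $u_t,v_i\in\mathbb R^k$. Call $e$ \emph{$(k,\eta)$-systematic} if it differs from some table in $\cG_k$ in at most a fraction $\eta$ of the entries.

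\begin{theorem}\label{thm:latent}
For $k\ge1$ and $\eta\in[0,1]$, let
\[
n^*=\min\left\{\frac T{\eps^2},\ \frac{T\sqrt k}\eps+\frac{k+\eta T}{\eps^2}\right\}.
\]
There is a sequential $\eps$-debiasing method, which is given $k$ but not $\eta$, that buys $\widetilde O(n^*)$ labels in expectation on every $(k,\eta)$-systematic table. Conversely, there is a benchmark on which every $\eps$-debiasing method buys $\Omega(n^*)$ labels in expectation for some such table.
\end{theorem}

The proof is in Appendix~\ref{app:latent}. To see what the theorem means at the frontier, let the true scores be arbitrary subject to $b_t\ge3/4$. Let the mistake table lie in $\cG_k$, with all agreement rates between $1/2$ and $3/4$. Every model is then at least as accurate as the judge. Without the judge, evaluation takes $\Omega(T/\eps^2)$ labels in the worst case (Lemma~\ref{lem:blocks} with $B=4$ and $\tilde s\equiv1$). With the judge, the cost falls by a factor
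\[
\widetilde\Omega\left(\min\left\{\frac Tk,\ \frac1{\eps\sqrt k}\right\}\right).
\]
This is consistent with \citet{dorner}, because the gain comes from labels of other models. It extends the familiar reuse of labels in classification to open-ended tasks, where each response needs its own label and the relation between the models has to be learned.

\section{Going beyond worst-case verdicts}\label{sec:fixed}

So far, the signs in our lower bound were the judge's verdicts. We can also hold the judge fixed. Let $\cF$ be any nonempty family of \emph{true score} functions $[T]\times\cX\to\{0,1\}$. It may encode the outputs of a panel of judges, their confidences, or known relations between models. Define $\Psi$ as before, with $\cF$ and $s$ in place of $\cE$ and $e$.

In \emph{sliced evaluation}, we are given subsets $W_1,\dots,W_T\subseteq P$, such as the prompts relevant to each model's users. The targets are $N^{-1}\sum_{i\in W_t}s_{ti}$. Estimates again have to be unbiased with variance at most $\eps^2$ on all tables. The cost is the worst case over benchmarks, slices and $s\in\cF_P$.

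\begin{corollary}\label{cor:fixed}
For every $\cF$, the label complexity of sliced evaluation satisfies the bounds of Theorem~\ref{thm:main}, with other constants. For $T=1$, so does the label complexity of ordinary evaluation, where $W_1=P$.
\end{corollary}

For a single model, the characterization thus holds for every fixed judge. Moreover, the method behind the upper bound buys its labels without looking at the slices. Tailoring the labels to the slices gains only logarithmic factors in the worst case. We prove the corollary in Appendix~\ref{app:fixed}.

\section{Related work}

\paragraph{Debiasing methods.}
Our starting point is the limit of \citet{dorner} for the estimators of \citet{chaganty} and \citet{ppi}. PPI has been combined with stratified and active sampling \citep{fisch,zrnic,ppat}, and \citet{chen} study efficient inference with noisy judges. When variables can be observed in chosen subsets, \citet{croci} optimize linear unbiased estimators of several means. \citet{multippi} prove minimax optimality of such estimators among fixed allocations when the covariance is known. Theorem~\ref{thm:main} covers adaptive and nonlinear methods, and it includes the cost of learning the dependence between models. Unlike these sharper results for particular settings, it loses logarithmic factors.

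\paragraph{Estimation and approximation.}
Subtracting an approximation of the integrand is a classical Monte Carlo technique, and it is rate-optimal for many smoothness classes \citep{novak}. \citet{bach} relates kernel quadrature to function approximation when one set of nodes serves all weight functions. The closest lower bound we know is due to \citet{mou}. For IID observational data, they show that the local minimax risk of estimating a linear functional involves a function approximation error. In Theorem~\ref{thm:reduction}, the class is arbitrary, and the observations may depend on both the weights and the earlier answers.

\paragraph{Evaluating many models.}
Benchmark compression predicts the score of a new model from a few prompts and the results of earlier models \citep{tiny}. \citet{zhang} find that such predictions degrade when the new model is stronger than the earlier ones. Our estimates remain valid in that case, and an unusual model only costs more labels. \citet{xia} develop inference for linear forms of low-rank matrices. Repair is a form of learning binary relations \citep{goldman} and of adaptive matrix completion. The rule of observing a row in full only when earlier rows fail to explain it follows \citet{krishnamurthy}.

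\paragraph{Proof techniques.}
That sums with error $z$ determine a binary vector up to $O(z^2)$ entries is known from reconstruction attacks \citep{dinur,dmt}. The rectangle argument, and the principle that a large set of sign vectors is spread out in most directions, come from lower bounds for the gap Hamming problem \citep{chakrabarti,sherstov,vidick}. We combine them with column subset selection \citep{guruswami}. The upper bounds use random tests of a hypothesis \citep{angluin}, weighted majority \citep{littlestone}, and the count of low-rank sign patterns \citep{warren,srebro}. The gap between $1/\eps$ labels for checking and $1/\eps^2$ for estimating also underlies PAC verification \citep{goldwasser}, where a prover supplies the correct labels.

\section{Discussion}

Up to logarithmic factors and the cost of spot checks, a judge saves labels exactly to the extent that its mistakes can be located cheaply. For a leaderboard, this can make a weak judge as useful as a perfect one. It suggests reporting, next to the agreement rate, how well a judge's mistakes on a new model can be predicted from a few labels and from earlier models.

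The results have several limitations. The logarithmic factors hide constant savings, so Theorem~\ref{thm:main} does not recover the sharp factor two for a single model. We have run no experiments, and the unsystematic fraction $\eta$ of current judges may be large. The methods behind Theorems~\ref{thm:main} and~\ref{thm:latent} need not be computationally efficient. The score table is fixed in advance, so models may not be tuned to the sampled pools or to earlier estimates. Finally, for $T>1$ the general lower bound needs either worst-case verdicts or model-specific slices. We do not know whether it holds for every family without both.

\appendix

\section{Proofs}

\subsection{Lemma \ref{lem:core}}\label{app:core}

We use the following theorem of \citet{guruswami}. Let $X$ be a real matrix with $m$ columns, let $1\le r\le q\le m$, and let $X_r$ be a best rank-$r$ approximation of $X$. Then there is a set $S$ of $q$ columns such that the projection $\Pi_S$ onto their span satisfies
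\begin{equation}\label{eq:gs}
\|X-\Pi_SX\|_F^2\le\frac{q+1}{q+1-r}\,\|X-X_r\|_F^2.
\end{equation}

\begin{proof}
Let $M=\E[\sigma\sigma^\top]$. Let $\Pi$ be the projection onto the eigenvectors of $M$ with eigenvalue below $1/4$, and let $r$ be its rank.

\emph{The rank is at most $12K$.} Set $\mu_i=\E[\sigma_i\mid\sigma_1,\dots,\sigma_{i-1}]$ and $\xi=\sigma-\mu$. The number $K$ is the relative entropy of $\sigma$ with respect to the uniform distribution. The chain rule and Pinsker's inequality give $\E\|\mu\|^2\le2K$. The $\xi_i$ are martingale differences, so they are uncorrelated, and $\E\xi_i^2=1-\E\mu_i^2$. As $0\le\Pi_{ii}\le1$,
\[
r-2K\le\sum_i\Pi_{ii}(1-\E\mu_i^2)=\E\|\Pi\xi\|^2\le2\E\|\Pi\sigma\|^2+2\E\|\mu\|^2\le\frac r2+4K.
\]
Hence $r\le12K$.

\emph{The covariance is close to rank $r$.} Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$. We have $M\succeq(I-\Pi)/4$ and $\tr(\Sigma\Pi)\le\sum_{i\le r}\lambda_i$. Therefore
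\[
v=\tr(\Sigma M)\ge\frac14\tr\big(\Sigma(I-\Pi)\big)\ge\frac14\sum_{i>r}\lambda_i.
\]

\emph{A few coordinates predict the rest.} Let $X=\Sigma^{1/2}$. There is a set $S$ with $|S|\le2r\le24K$ and
\[
\|X-\Pi_SX\|_F^2\le2\sum_{i>r}\lambda_i\le8v.
\]
Indeed, take $S=\emptyset$ if $r=0$, take $S=[m]$ if $2r>m$, and otherwise apply \eqref{eq:gs} with $q=2r$. The columns of $X$ have the same Gram matrix as the centered variables $Y_i$. The left side is thus the total squared error of the best affine prediction of $Y$ from $Y_S$. Conditional expectations do at least as well, so $p_i=\E[Y_i\mid Y_S]$ satisfies $\sum_i\E[p_i(1-p_i)]\le8v$. Let $\phi$ output the more likely value of each $Y_i$ given $Y_S$. Its conditional error probability at $i$ is $\min\{p_i,1-p_i\}\le2p_i(1-p_i)$, which gives the claim.
\end{proof}

\subsection{Theorem \ref{thm:reduction}}\label{app:reduction}

\begin{proof}
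We may assume that no entry is bought twice. A repair procedure can simulate the estimator by drawing $\sigma$ uniformly at random and reading the requested entries of $e$.

\emph{Histories are rectangles.} The history $h$ of a run consists of the estimator's internal randomness and the sequence of requested entries with their values in $e$. It does not include $\sigma$. Let $A_h$ be the set of sign tables for which the estimator, given this randomness and these values, makes exactly these requests and then stops. Let $B_h$ be the set of tables in $\cT$ that have these values. For fixed internal randomness, the history equals $h$ if and only if $\sigma\in A_h$ and $e\in B_h$.

Consequently, suppose that $e$ is drawn from a distribution $\pi$ on $\cT$, independently of $\sigma$ and the internal randomness. Given $h$, the tables $\sigma$ and $e$ are then independent, $\sigma$ is uniform on $A_h$, and $e$ has law $\pi(\cdot\mid B_h)$.

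\emph{Histories say little about the signs.} Let $m\ln2-K_t(h)$ be the entropy of row $t$ of a uniform element of $A_h$. This number does not depend on $\pi$. By subadditivity of entropy,
\[
\sum_tK_t(h)\le\ln\frac{2^{Tm}}{|A_h|}.
\]
Fix $e\in\cT$ and the internal randomness. Each possible history then has probability $|A_h|/2^{Tm}$, so the expectation of the right side is the entropy of the history. The history is determined by the list of requested positions. Appending a stop symbol to this list gives a prefix code over $Tm+1$ letters, and entropy is at most the expected code length times $\ln(Tm+1)$. Averaging over the internal randomness yields
\begin{equation}\label{eq:info}
\E\sum_tK_t(h)\le(n+1)\ln(Tm+1)\qquad\text{for every }e\in\cT.
\end{equation}

\emph{Repair on average.} Fix distributions $\pi_1,\dots,\pi_T$ on $\cT$. Run the estimator once to obtain $h$. For each $t$ with $\pi_t(B_h)>0$, apply Lemma~\ref{lem:core} to row $t$ of $e\sim\pi_t(\cdot\mid B_h)$ and row $t$ of a uniform element of $A_h$. Write $v_t(h)$ for the resulting value of $v$. Read the at most $24K_t(h)$ entries of row $t$ that the lemma selects, and let $f_t$ be its prediction. If $\pi_t(B_h)=0$, set $f_t=0$.

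By \eqref{eq:info}, this procedure meets the claimed label bound for every $e\in\cT$. To bound its error in row $t$, let $e\sim\pi_t$. The estimate is a function of $(\sigma,h)$, and $m\,\JB_t=\langle\sigma_t,e_t\rangle$. The conditional independence above gives
\[
(\eps m)^2\ge\E\big(m\,\widehat\JB_t-\langle\sigma_t,e_t\rangle\big)^2\ge\E\V\big(\langle\sigma_t,e_t\rangle\mid\sigma,h\big)=\E v_t(h).
\]
Lemma~\ref{lem:core} now shows that
\begin{equation}\label{eq:bayes}
\E_{e\sim\pi_t}\E\|f_t-e_t\|_1\le16(\eps m)^2\qquad\text{for every }t.
\end{equation}

\emph{Repair on every table.} There are finitely many deterministic repair procedures, and a randomized one is a distribution over them. Those that meet the label bound for all $e\in\cT$ form a nonempty compact convex set. Consider the game in which we pick a procedure from this set, an adversary picks a distribution over pairs $(t,e)\in[T]\times\cT$, and the loss is $\E\|f_t-e_t\|_1$. Given the adversary's distribution, let $\pi_t$ be the conditional law of $e$ given $t$, chosen arbitrarily if $t$ has probability zero. By \eqref{eq:bayes}, some procedure in the set has loss at most $16(\eps m)^2$. The loss is bilinear, so by the minimax theorem one procedure in the set achieves this bound for all $(t,e)$.
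\end{proof}

\subsection{Theorem \ref{thm:main}}\label{app:main}

We first note that the accuracy of a repair can be improved by splitting the benchmark.

\begin{lemma}\label{lem:split}
For $\delta>0$ and integers $m\ge J\ge1$, we have $R(m,2\delta^2m^2/J)\le J\,\Psi(\delta)$.
\end{lemma}

\begin{proof}
Split the benchmark into $J$ parts with sizes $q_i\le\lceil m/J\rceil\le2m/J$, and repair each part separately at cost at most $\Psi(\delta)$. This leaves $\sum_i\delta^2q_i^2\le2\delta^2m^2/J$ errors.
\end{proof}

We also record some facts about the parameters of Section~\ref{sec:multi}. We have $L\le1/\eps$, $m_j\le8/\eps^2$ and $\alpha(m_j)\le1$. The sizes satisfy $m_{j+1}\le\frac23m_j$ until they reach one. Summing two geometric series gives
\begin{equation}\label{eq:sum}
\sum_{j\le L}\min\{m_j,\ z^2/m_j\}=O(z+L)\qquad\text{for all }z\ge1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
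\emph{Lower bound.} Write $n=n(\cE,\eps)$. Proposition~\ref{prop:floor} gives $n\ge T/(20\eps)\ge T$. Apply Theorem~\ref{thm:reduction} with $\cT=\cE_P$ to every benchmark with fewer than $1/\eps^2$ prompts. This gives $\Psi(4\eps)=O(n\log(T/\eps))$. For $m\ge32$, Lemma~\ref{lem:split} with $\delta=4\eps$ and $J=32$ shows that $R(m,(\eps m)^2)\le32\Psi(4\eps)$. For $m<32$, we can label all entries. Hence
\[
\Psi(\eps)\le32\max\{\Psi(4\eps),T\}=O(n\log(T/\eps)).
\]

\emph{Upper bound.} We construct guesses for Proposition~\ref{prop:multi}. Consider a level whose pool has size $m$, and let $\alpha=\alpha(m)$ and $z=32L/\eps$. If $m\le z$, label the whole pool. Otherwise set
\[
\ell=\lceil L/\alpha\rceil\le\frac{8L^2}{\eps^2m},\qquad J=32L^2\le z.
\]
Lemma~\ref{lem:split} gives a repair procedure of cost at most $J\Psi(\eps)$. On tables from $\cE$, its expected fraction of errors in each row is at most $2\eps^2m/J\le1/(2\ell)$. Run $L$ independent copies of it. For each row, test the $L$ candidates in turn, each on $\ell$ fresh independent uniform entries of that row. Accept the first candidate that makes no error in its test. If all fail, label the row on the whole pool.

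Let $e$ be any table. A candidate with error fraction $p$ passes with probability $(1-p)^\ell$, and $p(1-p)^\ell\le1/\ell$. The final guess thus has expected error fraction at most $L/\ell\le\alpha$. By Proposition~\ref{prop:multi}, we obtain an $\eps$-debiasing method.

Now let $e\in\cE_P$. Given the pool, the candidates for a row pass independently, each with probability at least $1/2$. In expectation, the row needs at most $2\ell$ labels for tests and $2^{-L}m\le1$ labels for the fallback. The level therefore costs at most $32L^3\Psi(\eps)+T(2\ell+1)$. Since $\ell\le z^2/m$, summing over the levels with \eqref{eq:sum} gives $O(L^4\Psi(\eps)+TL/\eps)$.
\end{proof}

\subsection{A lower bound for sparse mistakes}

The following standard construction supplies the explicit lower bounds of Section~\ref{sec:weak}.

\begin{lemma}\label{lem:blocks}
Let $\kappa$, $B$ and $T'\le T$ be positive integers with $18\eps^2\kappa B^2\le1$. Split $m=\kappa B$ prompts into $\kappa$ blocks of size $B$. Consider the tables that have at most one mistake per block in each of the first $T'$ rows, and no other mistakes. For any verdicts, a procedure with mean squared error at most $\eps^2$ for each model on all these tables buys at least $T'm/8$ labels in expectation on one of them.
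\end{lemma}

\begin{proof}
Independently for each of the first $T'$ rows and each block, place one mistake at a uniform position with probability $1/2$. Let $n$ be the expected number of labels. The $T'\kappa$ blocks remain independent given the observations.

Call a block \emph{open} if at most $B/2$ of its entries were read and no mistake was found. An open block contains a mistake with posterior probability in $[1/3,1/2]$. Its contribution $U$ to $m\,\JB_t$ thus has posterior variance $\V U\ge\V|U|\ge2/9$. A block without a mistake is open unless it received more than $B/2$ labels. So the expected number of open blocks is at least $T'\kappa/2-2n/B$. Mean squared error is at least the expected posterior variance, and hence
\[
\frac{T'\kappa}{18}\ge T'(\eps m)^2\ge\frac29\left(\frac{T'\kappa}2-\frac{2n}B\right).
\]
Rearranging gives $n\ge T'\kappa B/8$.
\end{proof}

\subsection{Theorem \ref{thm:vc} and Corollary \ref{cor:dichotomy}}\label{app:vc}

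We measure the distance between two rows by the fraction of entries in which they differ. By the packing bound of \citet{haussler}, a set of rows with VC dimension at most $d\ge1$ and pairwise distances at least $\delta$ has at most $\mathrm e(d+1)(2\mathrm e/\delta)^d\le(4\mathrm e^2/\delta)^d$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Consider a level whose pool has size $m$. Let $\alpha=\alpha(m)$ and
\[
\ell=\left\lceil\frac{24}\alpha\ln\frac{2Tm}\alpha\right\rceil=O\left(\frac{\log^2(T/\eps)}{\eps^2m}\right).
\]
If $m\le\ell$, label every row on the pool. Otherwise, keep a list of stored rows, initially empty. When model $t$ arrives, read $\ell$ independent uniform entries of its row. If a stored row disagrees on at most $\alpha\ell/4$ of them, use that row as the guess. If none does, label row $t$ on the whole pool, use it as the guess, and store it. This rule is sequential and takes polynomial time.

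By Chernoff bounds, a stored row at distance more than $\alpha/2$ from row $t$ passes with probability at most $\exp(-\alpha\ell/16)$. A stored row at distance at most $\alpha/8$ fails with probability at most $\exp(-\alpha\ell/24)$. Both probabilities are at most $\alpha/(2Tm)$. By a union bound, the expected error fraction of the guess is at most $\alpha/2+\alpha/(2m)\le\alpha$ on every table. Proposition~\ref{prop:multi} thus gives an $\eps$-debiasing method.

Call a stored row redundant if it is within distance $\alpha/8$ of an earlier stored row. The expected number of redundant rows is at most $\alpha/(2m)$, so they cost at most one label in expectation. The other stored rows have pairwise distances above $\alpha/8$. Their number is at most
\[
\min\{T,\ (32\mathrm e^2/\alpha)^d\}\le T^{1-1/d}\cdot32\mathrm e^2/\alpha.
\]
As $m/\alpha=4L/\eps^2$, the level costs $T\min\{m,\ell\}+O(LT^{1-1/d}/\eps^2)$ labels. Summing over the levels with \eqref{eq:sum} proves the theorem.
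\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
For the family of all functions, sample means give the upper bound. Lemma~\ref{lem:blocks} with $B=1$, $T'=T$ and $\kappa=\lfloor1/(18\eps^2)\rfloor$ gives the lower bound.

Let $Z$ have $p$ rows and $q$ columns, and set $d=q+\lceil\log_2p\rceil$. The family is nonempty because one of the two constant functions avoids $Z$. If the rows of a table shatter $d$ prompts, then every pattern on the first $q$ of them occurs in at least $p$ rows, and the table contains $Z$. So all tables in the family have VC dimension below $d$. Apply Theorem~\ref{thm:vc} separately to groups of at most $T_0=\lceil\eps^{-d}\rceil$ models. Each group costs $O(T_0\,d\log^2(1/\eps)/\eps)$ labels, and for $T\ge T_0$ we need at most $2T/T_0$ groups. The lower bound is Proposition~\ref{prop:floor}.
\end{proof}

\subsection{Theorem \ref{thm:latent}}\label{app:latent}

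By a theorem of \citet{warren}, $q$ real polynomials of degree at most two in $r\le q$ variables take at most $(8\mathrm eq/r)^r$ sign patterns without zeros. After rescaling the $u_t$, each $T\times m$ table in $\cG_k$ is such a pattern of the polynomials $\langle u_t,v_i\rangle-1$. Here $q=Tm$ and $r=k(T+m)$. If $r>q$, there are at most $2^r$ tables anyway. For $m\le8/\eps^2$, the number of $T\times m$ tables in $\cG_k$ is therefore at most $2^{a(T+m)}$, where $1\le a=O(k\log(T/\eps))$.

\begin{proof}
\emph{The method.} Consider a level whose pool has size $m$. Let $\alpha=\alpha(m)$ and
\[
\ell=\left\lceil\frac2\alpha\ln\frac{2m}\alpha\right\rceil=O\left(\frac{L^2}{\eps^2m}\right).
\]
Give each table in $\cG_k$ on this pool an initial weight of one. When model $t$ arrives, the current guess is the entrywise weighted majority vote on row $t$. Read independent uniform entries of the row, one at a time. Whenever the guess is wrong at the entry read, halve the weight of every table that is wrong there and recompute the guess. Accept a guess once it has survived $\ell$ draws. If none has been accepted after $m$ draws in total, label the row on the whole pool. The weights carry over to the next model.

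At most $m$ guesses are tested per row. A guess with error fraction above $\alpha/2$ survives with probability at most $\exp(-\alpha\ell/2)\le\alpha/(2m)$. So the expected error fraction is at most $\alpha$ on every table, and Proposition~\ref{prop:multi} gives a sequential $\eps$-debiasing method.

\emph{Its cost.} Let $g\in\cG_k$ differ from $e$ on at most a fraction $\eta$ of the entries. Let $U$ be the total number of weight updates at this level, and let $U'$ count those at entries where $g$ differs from $e$. Each update multiplies the total weight by at most $3/4$, and the restriction of $g$ ends with weight $2^{-U'}$. Hence $2^{-U'}\le(3/4)^U2^{a(T+m)}$, which gives
\[
U\le3\big(a(T+m)+U'\big).
\]
Imagine drawing all $m$ positions for each row in advance. Each is uniform on $P$, so $\E U'\le\eta Tm$.

Every guess is tested on at most $\ell$ draws, so there are at most $\min\{Tm,\ell(T+U)\}$ draws in total. The fallback at most doubles the number of labels. The expected cost of the level is thus
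\[
O\left(T\min\left\{m,\ \frac{aL^2}{\eps^2m}\right\}+\frac{L^2(a+\eta T)}{\eps^2}\right).
\]
By \eqref{eq:sum}, the total cost is $O\big(TL\sqrt a/\eps+L^3(a+\eta T)/\eps^2\big)$. It is also at most $2T\sum_{j\le L}m_j=O(T/\eps^2)$. Together, these bounds give $\widetilde O(n^*)$.

\emph{Lower bound.} Let $\kappa_0=\lfloor1/(18\eps^2)\rfloor$. We prove three bounds, the largest of which is $\Omega(n^*)$.

First, we show $\Omega(T\min\{\sqrt k/\eps,1/\eps^2\})$. For $k\le2$, this is Proposition~\ref{prop:floor}. For $k\ge3$, let $\kappa=\min\{\lfloor(k-1)/2\rfloor,\kappa_0\}$. Number the prompts $1,\dots,m$. The polynomial $\frac12-\prod_{j\in S}(i-j)^2$ is positive at a prompt $i$ exactly when $i\in S$. Taking $v_i=(1,i,\dots,i^{k-1})$ shows that every table with at most $\kappa$ mistakes per row lies in $\cG_k$. Lemma~\ref{lem:blocks} with $T'=T$ and $B=\lfloor1/(\eps\sqrt{18\kappa})\rfloor\ge1$ gives $\Omega(T\sqrt\kappa/\eps)$.

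Second, we show $\Omega(\min\{k,T\}/\eps^2)$. Every table with at most $k$ nonzero rows lies in $\cG_k$, as we can take distinct basis vectors for their $u_t$ and zero for the others. Apply Lemma~\ref{lem:blocks} with $T'=\min\{k,T\}$, $B=1$ and $\kappa=\kappa_0$.

Third, we show $\Omega(\eta T/\eps^2)$. For $\eta<9\eps$, this follows from Proposition~\ref{prop:floor}. Otherwise let $B=\lceil1/\eta\rceil\le2/\eta$ and $\kappa=\lfloor1/(18\eps^2B^2)\rfloor\ge1$. The tables of Lemma~\ref{lem:blocks} with $T'=T$ differ from the zero table in at most a fraction $\eta$ of the entries, and $m=\kappa B\ge\eta/(72\eps^2)$.
\end{proof}

\subsection{Corollary \ref{cor:fixed}}\label{app:fixed}

\begin{proof}
For the upper bound, use the method of Appendix~\ref{app:main} with $s$ in place of $e$ and with weights $\sigma_{ti}=\mathbb I(i\in W_t)$. The lower bound $T/(20\eps)$ is Proposition~\ref{prop:floor}, applied with $W_t=P$.

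It remains to bound $\Psi$. Consider a method of cost $n$, a benchmark $P$ and a sign table $\sigma$. Run the method once with the slices $\{i:\sigma_{ti}=1\}$ and once with their complements, and subtract the results. For ordinary evaluation with $T=1$, instead treat these two sets as separate benchmarks, skipping an empty one, and weight the results by their relative sizes before subtracting. In both cases, we estimate $\avg_P(\sigma_ts_t)$ with mean squared error at most $4\eps^2$, using at most $2n$ labels in expectation. Theorem~\ref{thm:reduction} with $\cT=\cF_P$ gives $\Psi(8\eps)=O(n\log(T/\eps))$. Lemma~\ref{lem:split} with $J=128$ gives $\Psi(\eps)\le128\max\{\Psi(8\eps),T\}$, which completes the proof.
\end{proof}

\end{document}
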